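# Minimax Transfer Learning for Classification under Decision Rule Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the decision rule drift model of Wang and Ning (2025), the target Bayes rule is close to a parametric transformation of the source Bayes rule. We determine the minimax excess risk of this model, in the worst case over supports and transformations. The result is exact up to constants, apart from a logarithm at one critical exponent. The optimal rate contains a term in which the two sample sizes multiply. It can be polynomially faster than the known bound, even after that bound is updated with the sharpest published single-sample rates. A procedure with no tuning parameters attains it. We also treat translations and rotations on a fixed cube, and individualized treatment rules.

## 1 Introduction

Labels from a population of interest are often scarce, while a related population offers many. How much the second sample helps depends on what the two populations share. This paper studies the case in which they share only the shape of the optimal decision rule.

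We observe independent samples of size $n_P$ from a source distribution $P$ and of size $n_Q$ from a target distribution $Q$. Both are distributions on $\Omega\times\{-1,1\}$, with $\Omega\subset\mathbb R^d$. Put $f_Q(x)=\mathbb E_Q(Y\mid X=x)$. The target Bayes rule is $G_Q=\{f_Q\ge0\}$, and the rule that predicts $1$ on a set $G$ has excess risk
$$\mathcal E_Q(G)=\int_{G\triangle G_Q}|f_Q|\,dQ_X .$$
Define $f_P,G_P,\mathcal E_P$ likewise. Under *decision rule drift*, $G_Q$ is within Hausdorff distance $\delta$ of $h(G_P,\theta^*)$, where $h$ is known and $\theta^*\in\mathbb R^p$ is not.

### 1.1 Related literature

The closest work is Wang and Ning (2025), who introduced the model. They fit a support vector machine (SVM) to the source, estimate $\theta^*$ on the target, and compare the result with two single-sample classifiers. For margin exponents $\alpha_P,\alpha_Q$ and geometric noise exponents $\gamma_P,\gamma_Q$, their Theorem 1 bounds the excess risk, in probability, by the order of
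$$n_Q^{-\beta_Q+\varepsilon}\wedge\Big\{\delta^{\gamma_Q}+n_P^{-\frac{\alpha_P\beta_P}{1+\alpha_P}+\varepsilon}+\Big(\frac{p\log n_Q}{n_Q}\Big)^{\frac{1+\alpha_Q}{2+\alpha_Q}}\wedge\|\theta^*\|\Big\}+n_Q^{-\frac{1+\alpha_Q}{2+\alpha_Q}}.\tag{1}$$
They give no lower bound. The exponent $\beta$ comes from Steinwart and Scovel (2007). Depending on the regime, it equals $\gamma/(2\gamma+d)$ or $\gamma(1+\alpha)/\{\gamma(2+\alpha)+d(2+3\alpha/2)\}$. Later analyses of the SVM (Steinwart and Christmann, 2008, Section 8.3; Hamm and Steinwart, 2021) reach, up to lower-order factors, the larger exponent
$$b=\frac{\gamma(1+\alpha)}{\gamma(2+\alpha)+d(1+\alpha)}.\tag{2}$$
Our benchmark is therefore (1) with $b$ in place of $\beta$. We claim no novelty for single-sample rates; for histogram rules see also Blaschzyk and Steinwart (2018).

Minimax rates under posterior drift are known when the two regression functions are linked (Cai and Wei, 2021; Reeve et al., 2021; Fan et al., 2023; Maity et al., 2024), and for tilted linear boundaries (Chen and Feng, 2026). Those results do not apply here, because $|f_P|$ and $|f_Q|$ are unrelated and need not be smooth. Rates faster than both single-sample rates have been found in regression under covariate shift (Zhou and Yang, 2025; Zamolodtchikov, 2026; Xiang et al., 2026). There the effect comes from an unbounded density ratio. Here it occurs with identical marginals.

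### 1.2 Our contributions

In (1), the target sample either estimates $\theta^*$ or replaces the source altogether. It can also repair the source classifier. If that classifier errs on a set of volume $v$, we show that the target sample reduces the cost of these errors from $v$ to at most
$$v\wedge(v/n_Q)^{\gamma_Q/(2\gamma_Q+d)}.$$

Theorem 1 gives the full bound for an estimator that uses none of the exponents or constants of the model. Theorem 2 gives a matching lower bound, jointly in $n_P,n_Q,\delta$ and $p$. Theorem 3 treats rigid motions on the cube, where a product of the sample sizes again appears in the minimax rate.

Section 2 describes the estimator and Section 3 states the results. Section 4 covers treatment rules, and Section 5 lists the limitations. The theorems are proved in the Supplementary Material.

### 1.3 Notations

We write $n=n_Q$. Lebesgue measure on $\Omega$ is $\lambda$, its $L^1$ norm is $\|\cdot\|_1$, and $d_H$ is the Hausdorff distance. Sets are identified with their indicators, and complements are taken in $\Omega$. The relations $\lesssim$ and $\asymp$ hide factors that depend only on $d$ and on the exponents and constants of Section 3.1. Unless stated otherwise, these factors do not depend on $n_P,n,p,\delta,\Omega$ or $h$.

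A *soft rule* is a measurable map $\varphi:\Omega\to[0,1]$. Its excess risk is $\mathcal E_Q(\varphi)=\int|f_Q|\,|\varphi-1_{G_Q}|\,dQ_X$. Empirical risk minimization (ERM) over a class of soft rules means maximizing $\sum_iY_i\varphi(X_i)$.

## 2 Proposed Methodology

### 2.1 Problem Setup

The feature space $\Omega$ is a known compact set, rescaled to lie in $[0,1]^d$. The known map $h(\cdot,\theta)$ sends Borel subsets of $\Omega$ to Borel subsets of $\Omega$. The parameter set $\Theta\subset\mathbb R^p$ contains $0$ and is rescaled to lie in the unit ball. We assume $n_P\ge2$ and $n\ge6$.

The *cells of level $j$* are the intersections of $\Omega$ with the $2^{jd}$ dyadic cubes that partition $[0,1]^d$. Let $\mathcal H_j$ be the family of unions of these cells. Let $\mathrm{av}_j\varphi$ replace $\varphi$ by its $\lambda$-average on each of them, and by $0$ on null cells. The map $\mathrm{av}_j$ is an $L^1$ contraction.

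### 2.2 Methodology

Split the target sample into three parts $D_1,D_2,D_3$ of nearly equal size.

**Step 1: single-sample rules.** On half of the source sample, run ERM over $\mathcal H_j$ for each $0\le j\le\log_2n_P$. Choose among the results by ERM on the other half, and call the choice $\hat G_P$. Build $\hat G_Q$ from $D_1$ in the same way.

**Step 2: repair.** For a tuple $t=(J,k,K,w,\varsigma)$, define the plausible source rules by
$$\mathcal G_t=\Big\{G\in\mathcal H_J:\ \lambda(G\triangle\hat G_P)\le w,\ \ \min_{G'\in\mathcal H_j}\lambda(G\triangle G')\le K2^{-j\varsigma}\ \text{ for }0\le j\le J\Big\}.$$
Let $\hat\varphi_{\theta,t}$ be the ERM on $D_1$ over the finite class
$$\mathcal F_{\theta,t}=\{\mathrm{av}_k\,h(G,\theta):G\in\mathcal G_t\},$$
or $0$ if this class is empty. The tuple ranges over $J,k,K\in\{0,\dots,n\}$, $w\in\{1/n,2/n,\dots,1\}$ and $\varsigma\in\{0,1/n,\dots,n\}$. The parameter $\theta$ ranges over a $(p/n)$-net of $\Theta$ with at most $(1+2n/p)^p$ points.

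**Step 3: selection.** Choose $\tilde\varphi$ among all the $\hat\varphi_{\theta,t}$ by ERM on $D_2$. Then choose $\bar\varphi$ among $\tilde\varphi,\hat G_P,\hat G_Q$ by ERM on $D_3$. Output $\hat G=\{\bar\varphi\ge1/2\}$.

The idea of running ERM on one sample within a confidence set built from the other is due to Hanneke and Kpotufe (2019). The averaging in Step 2 reduces the dimension of that set without increasing its diameter, and this yields the product term. The final three-way comparison follows Wang and Ning (2025).

## 3 Theoretical Properties

### 3.1 Assumptions

We use the four conditions of Wang and Ning (2025), with ties assigned to class $1$. The first two are imposed on both distributions, with exponents $\alpha_P,\gamma_P,\alpha_Q,\gamma_Q\in(0,\infty)$. Requiring them for all $t>0$, rather than for small $t$, changes only the constants.

**Definition 1 (Margin condition).** $P_X(|f_P|\le t)\le C_\alpha t^{\alpha_P}$ for $t>0$.

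**Definition 2 (Geometric noise condition).** Let $\tau_P(x)$ be the distance from $x$ to whichever of $G_P,G_P^c$ does not contain it. Then $\int_{\{\tau_P\le t\}}|f_P|\,dP_X\le C_\gamma t^{\gamma_P}$ for $t>0$.

**Definition 3 (Density condition).** $P_X$ and $Q_X$ have support $\Omega$, and their densities lie between $\mu_->0$ and $\mu_+$ on it.

**Definition 4 (Decision rule drift).** For some $\theta^*\in\Theta$, the set $H=h(G_P,\theta^*)$ satisfies
$$d_H(G_Q,H)\vee d_H(G_Q^c,H^c)\le\delta.\tag{3}$$
In addition $h(G,0)=G$, and for all $G,G',\theta,\theta'$,
$$\lambda\{h(G,\theta)\triangle h(G',\theta')\}\le M_1\|\theta-\theta'\|+M_2\lambda(G\triangle G').\tag{4}$$

Let $\Pi(\Omega,h)$ be the class of pairs $(P,Q)$ that satisfy these conditions.

### 3.2 Main Theoretical Results

Let $b_P,b_Q$ be given by (2), and let $\kappa_P=\alpha_P/(1+\alpha_P)$. From now on, $\gamma=\gamma_Q$ and $\kappa=\alpha_Q/(1+\alpha_Q)$. Put
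$$a=\frac1{2-\kappa}=\frac{1+\alpha_Q}{2+\alpha_Q},\qquad s=\kappa_P\gamma_P,\qquad g=\gamma\vee s.$$
The rate is built from
$$B=n^{-b_Q},\qquad v=n_P^{-\kappa_Pb_P},\qquad U=\Big(\frac{p\log(e+n/p)}n\Big)^a,\qquad S=v\wedge\Big(\frac vn\Big)^{\frac\gamma{2\gamma+d}}\wedge L,$$
where
$$L=\begin{cases}n^{-g/(2g+d-s)},&s<d,\\[2pt](v^{1-d/s}/n)^{1/2}\wedge n^{-1/(2-\kappa+\kappa d/s)},&s\ge d.\end{cases}$$

**Theorem 1.** For every $(P,Q)\in\Pi(\Omega,h)$, the estimator of Section 2.2 satisfies
$$\mathbb E\,\mathcal E_Q(\hat G)\lesssim B\wedge\big\{\delta^\gamma+(S+U)\wedge(v+\|\theta^*\|)\big\}+n^{-a}.\tag{5}$$
When $s=d$, the value $L=n^{-1/2}$ is to be replaced here by $n^{-1/2}\log n$.

**Theorem 2.** Let $\Theta$ be the closed unit ball, and let $\mu_-<1$, $M_1\ge1$ and $M_2\ge11$. Let $C_\alpha,C_\gamma,\mu_+$ exceed a threshold that depends only on $d$ and the exponents. There is $c>0$ with the following property. For all $n_P,n,p$ and $\delta\ge0$, there exist $\Omega$ and $h$ such that every estimator $\check G$ satisfies
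$$\sup_{(P,Q)\in\Pi(\Omega,h)}\Pr\big\{\mathcal E_Q(\check G)\ge c\,[B\wedge(\delta^\gamma+S+U)]\big\}\ge\frac18 .$$

Since $n^{-a}\le B\wedge U$, the two theorems give, for $s\ne d$,
$$\sup_{\Omega,h}\ \inf_{\check G}\ \sup_{\Pi(\Omega,h)}\mathbb E\,\mathcal E_Q(\check G)\asymp B\wedge(\delta^\gamma+S+U).$$

The three terms of $S$ correspond to three ways of handling the errors of the source rule. The first leaves them in place. The second repairs them using their small volume. The third repairs them using the fact that histograms approximate $G_P$ well at every scale.

Because $S\le v$, the bound (5) is never of larger order than (1), even with $b$ in place of $\beta$. The gain can be polynomial. Suppose that the two distributions have the same exponents, $\delta=0$, and $p$ is fixed. The benchmark improves on the target-only rate $B$ only if $n_P\gg n^{1+1/\alpha_P}$. By contrast, $B=(B^\kappa/n)^{\gamma/(2\gamma+d)}$, so $S=o(B)$ as soon as $n_P\gg n$.

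**Example 1.** Let $d=4$, $\alpha_P=\alpha_Q=1$, $\gamma_P=\gamma_Q=2$, $\delta=0$ and $n_P=n^2$, with $p$ fixed. The bound (1) is $n^{-7/28+\varepsilon}$. With the exponent (2) it becomes $n^{-8/28+\varepsilon}$, which the target sample achieves alone. The minimax rate is $n^{-9/28}$.

In Theorem 2 the support and the transformation depend on the sample sizes. Moreover, translations do not satisfy (4) for all sets: shifting stripes of width $t$ by $t$ changes a constant volume. We therefore treat rigid motions separately. Let
$$\Omega=[0,1]^d,\qquad h(G,\theta)=\{x\in\Omega:\Psi_\theta x\in G\}.\tag{6}$$
Here each $\Psi_\theta$ is a rigid motion of $\mathbb R^d$, $\Psi_0$ is the identity, and $\|\Psi_\theta x-\Psi_{\theta'}x\|\le M_1\|\theta-\theta'\|$ on $\Omega$. Let $\Pi'$ be the class given by Definitions 1–3 and (3). Put
$$B'=n^{-\frac{\gamma(1+\alpha_Q)}{2\gamma+d(1+\alpha_Q)}},\qquad S'=n_P^{-\frac{\gamma\alpha_P}{2\gamma+d\alpha_P}}\wedge\big(n_P^{\alpha_P}n\big)^{-\frac\gamma{2\gamma+d(1+\alpha_P)}}.$$
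The term $B'$ is the rate of Audibert and Tsybakov (2007) for smoothness $\gamma/(1+\alpha_Q)$.

**Theorem 3.** Fix $p$ and the family $\{\Psi_\theta\}$, and allow constants to depend on them.

(i) There is an estimator, using only $\gamma$ among the exponents, such that
$$\sup_{\Pi'}\mathbb E\,\mathcal E_Q(\hat G)\lesssim B'\wedge(\delta^\gamma+S')+(\log n/n)^a.$$

(ii) Suppose that $d\ge2$, that $\kappa_P\gamma_P\le\kappa\gamma\le1$, and that the family contains all sufficiently short translations along the first axis. Let $\mu_-<1<\mu_+$, and let $C_\alpha,C_\gamma$ and $n$ exceed suitable constants. Then the bound in (i) is the minimax rate over $\Pi'$, for all $n_P$ and $\delta$.

The condition on the exponents in (ii) holds, with equalities, when $|f_P|$ and $|f_Q|$ grow as arbitrary positive powers of the distance to a smooth boundary, as in Example 1 of Wang and Ning (2025). Part (ii) also shows that the logarithm in the parametric term is necessary, already for translations along one axis.

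## 4 Individualized Treatment Rule Estimation

Suppose now that each observation is $(X,T,R)$, with treatment $T\in\{-1,1\}$ and outcome $R=R(T)\in[-M,M]$. In both populations, assume unconfoundedness and a known propensity $\pi(t\mid x)\ge\pi_0>0$. Let $\Gamma_Q(x)=\mathbb E_Q\{R(1)-R(-1)\mid X=x\}$, and define $\Gamma_P$ likewise. The regret of treating on $G$ is $\int_{G\triangle\{\Gamma_Q\ge0\}}|\Gamma_Q|\,dQ_X$.

**Corollary 1.** If the assumptions are imposed on $\Gamma_P,\Gamma_Q$ in place of $f_P,f_Q$, the upper bounds of Theorems 1 and 3 hold for the regret. The lower bounds hold for trials with $\pi=1/2$.

*Proof.* For each observation, draw $Y\in\{-1,1\}$ with conditional mean $\pi_0RT/\{M\pi(T\mid X)\}$. Then $\mathbb E(Y\mid X)=\pi_0\Gamma(X)/M$, so the regret is $M/\pi_0$ times the excess risk for the labels $Y$.

Conversely, given a classification problem, set $R(t)=MtY$ and assign $T$ by an independent fair coin. Then $\Gamma=2Mf$, and $(X,T,R)$ carries the same information as $(X,Y)$. ∎

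Wang and Ning (2025) place their conditions on $\Gamma/\mathbb E\{R(1)+R(-1)\mid X\}$. The two versions are equivalent when the denominator is bounded below by a positive constant.

## 5 Discussion

Under decision rule drift, the optimal rate is reached by letting the target sample correct the source rule as well as move it.

Our results have four limitations. A factor $\log n$ remains between the bounds when $s=d$. Theorem 2 concerns the worst support and transformation, and a particular pair may allow faster rates. For rigid motions, we prove optimality only under the conditions of Theorem 3(ii). Finally, the estimator of Theorem 1 searches very large classes and is not practical, although the estimator of Theorem 3 needs only polynomially many cellwise votes.

# Supplementary Material

For a sample of size $n'$, write $\nu(\phi)=n'^{-1}\sum_iY_i\phi(X_i)-\mathbb E\,Y\phi(X)$. If $\hat\varphi$ is an ERM over a class containing $\varphi_0$, then
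$$\mathcal E_Q(\hat\varphi)\le\mathcal E_Q(\varphi_0)+\nu(\hat\varphi-\varphi_0).\tag{7}$$
For all soft rules we also have
$$\|\varphi-1_{G_Q}\|_1\lesssim\mathcal E_Q(\varphi)^\kappa,\qquad|\mathcal E_Q(\varphi)-\mathcal E_Q(\varphi')|\le\mu_+\|\varphi-\varphi'\|_1.\tag{8}$$
To get the first bound, optimize $\int|\varphi-1_{G_Q}|\,dQ_X\le C_\alpha t^{\alpha_Q}+\mathcal E_Q(\varphi)/t$ over $t$. The same statements hold for $P$. Lemmas 1–5 are in Section D.

## A Proof of Theorem 1

We may assume that $n$ exceeds any fixed constant. The main step is the following.

**Proposition 1.** $\mathbb E\min_{\theta,t}\mathcal E_Q(\hat\varphi_{\theta,t})\lesssim S+\delta^\gamma+p/n$.

We prove it in Sections A.1–A.3. If $v<1/n$, replace $v$ by $1/n$. The resulting $S$ is at most $1/n$, which the term $p/n$ absorbs. We can thus assume $v\ge1/n$, and then $1/n\le S\le v\le1$.

### A.1 Approximation error

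Lemma 1 for $P$, with $H=G_P$, and (8) give sets $G^{(j)}\in\mathcal H_j$ with
$$\lambda(G^{(j)}\triangle G_P)\le C_12^{-js}.$$
Lemma 4, (8) and Jensen's inequality give $\mathbb E\,\lambda(\hat G_P\triangle G_P)\lesssim v$.

Choose the tuple $t$ as follows.

- $J$ and $k$ are the least nonnegative integers with $2^{-Js}\le S$ and $2^{-k\gamma}\le S$.
- $K=\lceil2C_1\rceil$, and $\varsigma$ is the grid point in $(s-1/n,s]$.
- $w$ is the least grid point that is at least $v\vee\lambda(G^{(J)}\triangle\hat G_P)$.

For large $n$ this tuple belongs to the grid, and $2^{-js}\le2^{-j\varsigma}\le2\cdot2^{-js}$ for $j\le J$. Hence $G^{(J)}\in\mathcal G_t$. Only $w$ is random. It depends on the source sample alone, and $\mathbb Ew\lesssim v$. From here on we condition on the source sample.

Let $\theta$ be the net point nearest to $\theta^*$. Write $\mathcal F=\mathcal F_{\theta,t}$, $\hat\varphi=\hat\varphi_{\theta,t}$ and $\varphi_0=\mathrm{av}_kh(G^{(J)},\theta)\in\mathcal F$. By (4), $\|\varphi_0-\mathrm{av}_kH\|_1\lesssim S+p/n$. The rule $\mathrm{av}_kH$ equals $1_{G_Q}$ almost everywhere on the pure cells of Lemma 1. Therefore
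$$e_0:=\mathcal E_Q(\varphi_0)\lesssim S+\delta^\gamma+p/n.$$
Condition (4) also gives
$$\|\varphi-\varphi_0\|_1\le2M_2w\qquad\text{for all }\varphi\in\mathcal F.\tag{9}$$

### A.2 Controlling the complexity

Let $Z(z)=\max\{|\nu(\varphi-\varphi_0)|:\varphi\in\mathcal F,\ \|\varphi-\varphi_0\|_1\le z\}$, computed on $D_1$. We claim that, for $0\le i\le j\le J$,
$$\{\mathbb EZ(z)^2\}^{1/2}\lesssim\sqrt{\frac{z2^{id}}n}+\sum_{l=i}^j\sqrt{\frac{2^{l(d-s)}}n}+\frac{2^{jd}}n+1(j<J)\sqrt{\frac{2^{kd-js}}n}.\tag{10}$$

The proof is by chaining. Take $\varphi=\mathrm{av}_kh(G,\theta)$ with $G\in\mathcal G_t$. Let $G_l$ be a member of $\mathcal H_l$ nearest to $G$, with $G_J=G$, and put $\varphi^l=\mathrm{av}_kh(G_l,\theta)$. Then $\|\varphi-\varphi^l\|_1\lesssim2^{-ls}$, and
$$\varphi-\varphi_0=(\varphi^i-\varphi_0)+\sum_{l=i+1}^j(\varphi^l-\varphi^{l-1})+(\varphi-\varphi^j).$$
The first increment has norm at most $z+C2^{-is}$ and takes at most $2^{2^{id}}$ values. The increment with index $l$ has norm $\lesssim2^{-ls}$ and takes at most $4^{2^{ld}}$ values. Apply Lemma 2(a) to these. The last increment vanishes if $j=J$. Otherwise it is constant on cells of level $k$ and has norm $\lesssim2^{-js}$, so Lemma 2(b) applies. Summing the bounds gives (10).

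### A.3 Estimation error

Since $\mathbb Ew\lesssim v$, it suffices to show that the conditional mean of $\mathcal E_Q(\hat\varphi)$ is $\lesssim e_0+(w/v)S$. We distinguish cases according to which term attains the minimum in $S$.

*Case 1: $S=v$.* By (8) and (9), $\mathcal E_Q(\hat\varphi)\le e_0+Cw$.

*Case 2: $S=(v/n)^{\gamma/(2\gamma+d)}$.* By Lemma 2(b) and (9),
$$\mathbb E\,\nu(\hat\varphi-\varphi_0)\lesssim(wS^{-d/\gamma}/n)^{1/2}=(w/v)^{1/2}S.$$
Now use (7).

*Case 3: $S=L$ and $s\le d$.* If $s<d$, use (10) with $z=1$, $i=0$ and $j=J\wedge k$. Then $2^j\asymp S^{-1/g}$. If $j<J$ then $j=k$, so the last term of (10) equals the last term of the sum. Since $1/n=S^{2+(d-s)/g}$,
$$\mathbb EZ(1)\lesssim(S^{-(d-s)/g}/n)^{1/2}+S^{-d/g}/n=S+S^{2-s/g}\le2S.$$
If $s=d$, then $S=n^{-1/2}\log n$. Taking $i=0$ and $j=J$ gives $\mathbb EZ(1)\lesssim(J+1)n^{-1/2}+(nS)^{-1}\lesssim S$. In both situations, (7) finishes the case.

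*Case 4: $S=L$ and $s>d$.* Here $nS^2=z_0^{1-d/s}$, with $z_0=v$ or $z_0=S^\kappa$. Since $z_0\ge S$,
$$S^{-d/s}/n=S(S/z_0)^{1-d/s}\le S.$$
For $z_0\le z\le1$, use (10) with $j=J$ and the least $i\ge0$ such that $2^{-is}\le z$. For any constant $C$, this gives
$$\mathbb EZ(Cz)^2\lesssim z^{1-d/s}/n+S^2\lesssim S^2(z/z_0)^{1-d/s}.\tag{11}$$
If $z_0=v$, take $z=w$ and use (7) and (9).

If $z_0=S^\kappa$, let $x_0=2e_0\vee S$ and $x_0\le x\le1$. By (7) and (8), the event $x<\mathcal E_Q(\hat\varphi)\le2x$ implies $Z(Cx^\kappa)\ge x/2$. By (11) and Chebyshev's inequality, this event has probability
$$\lesssim(S/x)^{2-\kappa(1-d/s)}\le(S/x)^{1+d/s}.$$
Multiplying by $2x$ and summing over $x=2^lx_0$, $l\ge0$, gives $\mathbb E\,\mathcal E_Q(\hat\varphi)\lesssim x_0$. This proves Proposition 1. ∎

### A.4 Aggregation

The logarithm of the number of pairs $(\theta,t)$ is $\lesssim p\log(e+n/p)$, and $1\wedge(p/n)\le U$. Proposition 1 and Lemma 3 therefore give
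$$\mathbb E\,\mathcal E_Q(\tilde\varphi)\lesssim\delta^\gamma+S+U.$$
Since $G_P=h(G_P,0)$, Lemma 1, (4) and (8) give
$$\mathbb E\,\mathcal E_Q(\hat G_P)\lesssim\delta^\gamma+v+\|\theta^*\|.$$
Lemma 4 gives $\mathbb E\,\mathcal E_Q(\hat G_Q)\lesssim B$. Lemma 3 on $D_3$ now shows that $\bar\varphi$ satisfies (5). Thresholding at $1/2$ at most doubles the excess risk. ∎

## B Proof of Theorem 2

It suffices to prove the bound separately for $\epsilon=B\wedge S$, $\epsilon=B\wedge U$ and $\epsilon=B\wedge\delta^\gamma$. In each case, $\epsilon\le B$ means that
$$n\epsilon^{2-\kappa}\le\epsilon^{-d/\gamma}.\tag{12}$$

### B.1 The common construction

Fix four disjoint closed cubes $\Omega_+,\Omega_-,R_1,R_2$ in $(0,1)^d$, and a small constant $c_0>0$. For $w\le1$, form an *$(N,w)$-array* in $R_i$ as follows. Divide $R_i$ into $\lceil N^{1/d}\rceil^d$ equal subcubes, and place a closed cube of volume $c_0w/N$ at the center of $N$ of them. For small $c_0$, these cubes are at mutual distance at least $c_dN^{-1/d}$, where $c_d>0$ depends only on $d$.

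The support $\Omega$ consists of $\Omega_+$, $\Omega_-$ and one or two arrays. Both marginals are uniform on $\Omega$, so their density is between $1$ and a constant depending on $d$.

Each regression function equals $\pm1$ on $\Omega_\pm$. On at most one array, called *active*, it has a constant modulus $m\le1$ and a constant sign on each cube. Elsewhere it equals $-1$. Definitions 1 and 2 hold with exponents $(\alpha',\gamma')$ provided that
$$w\le m^{\alpha'},\qquad mw\lesssim N^{-\gamma'/d}.\tag{13}$$
Indeed, $|f|=1$ off the active array. Also $\tau\gtrsim N^{-1/d}$ on that array, and $\tau\gtrsim1$ off it.

The target's active array $A_1,\dots,A_N$ lies in $R_1$, with $m=\epsilon/w$ and sign $2\sigma_j-1$ on $A_j$. We will always arrange that
$$\epsilon\le w\le\epsilon^\kappa,\qquad n\epsilon^2/w\lesssim N\lesssim\epsilon^{-d/\gamma},\tag{14}$$
with constants independent of $c_0$. Then the target satisfies (13). By Lemma 5(b), changing $\sigma_j$ changes the conditional law of the target labels by at most $C\sqrt{c_0}$ in expected total variation.

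For $0\le t\le1$, let $A_j(t)$ be nested subsets of $A_j$ of volume $t\lambda(A_j)$, with $A_j(0)=\emptyset$ and $A_j(1)=A_j$. Let $O_\theta=\{x:x_1<\|\theta\|\}$.

### B.2 The source term

Let $\epsilon=B\wedge S$.

**Choice of scales.** We need $w$ such that
$$\epsilon\vee n\epsilon^{2+d/\gamma}\le w\le v\wedge\epsilon^\kappa,\qquad n\epsilon^2\le w^{1-d/s}.\tag{15}$$
The interval for $w$ is nonempty, by (12) and the first two terms of $S$. If $s\ge d$, take its right endpoint; the last inequality then follows from $\epsilon\le L$. If $s<d$, take its left endpoint. The last inequality then reads $n\epsilon^{2+(d-s)/s}\le1$ or $n\epsilon^{2+(d-s)/\gamma}\le1$, and both follow from $\epsilon\le L$.

Set
$$N=\lceil\epsilon^{-d/\gamma}\wedge w^{-d/s}\rceil,\qquad\ell=2\lceil w^{-d/s}/N\rceil,\qquad u=w^{1/\alpha_P}.$$
Then (14) holds, and $w^{-d/s}\le N\ell\le6w^{-d/s}$.

The source's active array is an $(N\ell,w)$-array $\{A'_{ji}:j\le N,\ i\le\ell\}$ in $R_2$, with modulus $u$. It satisfies (13), because $uw=w^{\gamma_P/s}\asymp(N\ell)^{-\gamma_P/d}$. Since $1/(\kappa_Pb_P)=1+2/\alpha_P+d/s$ and $w\le v$,
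$$n_Pu^2w/(N\ell)\le n_Pw^{1+2/\alpha_P+d/s}\le1.\tag{16}$$

**Encoding.** We hide each target bit in $\ell$ source bits, using the coset coding of Ozarow and Wyner (1984); see also Decatur et al. (1997).

Fewer than $2^{\ell/2}$ binary words of length $\ell$ have weight at most $\ell/10$, because the binary entropy of $1/10$ is below $1/2$. A given nonzero word is orthogonal to $\ell/2$ independent uniform vectors of $\mathbb F_2^\ell$ with probability $2^{-\ell/2}$. So there is a subspace $\mathcal C\subset\mathbb F_2^\ell$ of dimension at most $\ell/2$ whose dual has no nonzero word of weight at most $\ell/10$. Consequently, any set of at most $\ell/10$ coordinates of a uniform element of a coset of $\mathcal C$ is uniformly distributed.

The Hamming balls of radius $\ell/10$ around $\mathcal C$ contain fewer than $2^\ell$ words in total. Hence some word $\omega$ is at distance more than $\ell/10$ from $\mathcal C$.

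Independently for each $j$, draw a fair bit $\sigma_j$, and then draw $z_j$ uniformly from $\mathcal C+\sigma_j\omega$. Give $f_P$ the sign $2z_{ji}-1$ on $A'_{ji}$.

**The transformation.** For $G\subset\Omega$, let $z_j(G)\in[0,1]^\ell$ have coordinates $\lambda(G\cap A'_{ji})/\lambda(A'_{ji})$. Define
$$\phi_j(G)=1\wedge\frac{10}\ell\min_{y\in\mathcal C}\sum_i|z_{ji}(G)-y_i|,\qquad\Phi(G)=\Omega_+\cup\bigcup_jA_j(\phi_j(G)),$$
$$h(G,\theta)=(\Phi(G)\cap O_\theta)\cup(G\setminus O_\theta).$$
Since $\lambda(A_j)=\ell\lambda(A'_{ji})$, we have $\lambda(\Phi(G)\triangle\Phi(G'))\le10\lambda(G\triangle G')$. Thus (4) holds with $M_1=1$ and $M_2=11$, and $h(G,0)=G$. Also $\phi_j(G_P)=\sigma_j$, so $h(G_P,\theta^*)=G_Q$ for any unit vector $\theta^*$.

**Indistinguishability.** Condition on all covariates, whose law does not depend on the bits. The blocks with different $j$ are then independent.

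The labels in $A'_{ji}$ have one of two laws $\Lambda_0,\Lambda_1$, according to the value of $z_{ji}$. Let $t_i$ be their total variation distance. By Lemma 5(b) and (16), $\mathbb Et_i\le C\sqrt{c_0}$. Write $\Lambda_z=(1-t_i)\Lambda+t_i\Lambda'_z$, where $\Lambda$ does not depend on $z$. The labels can thus be generated by a mechanism that looks at $z_{ji}$ only when an independent coin with success probability $t_i$ succeeds.

If at most $\ell/10$ coins succeed in block $j$, the bits looked at are uniform whatever the value of $\sigma_j$. By Markov's inequality, more coins succeed with probability at most $10C\sqrt{c_0}$.

Add the contribution of the target labels. For small $c_0$, the laws of the data given $\sigma_j=0$ and given $\sigma_j=1$ are within total variation $1/2$. Lemma 5(a) gives a lower bound of order $mw=\epsilon$.

### B.3 The parametric term

Let $\epsilon=B\wedge U$, $w=\epsilon^\kappa$, $c_1=\kappa a/2$ and $N=\lceil c_1n\epsilon^{2-\kappa}\rceil$. Then (14) follows from (12).

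Put $y=e+n/p$. Since $\epsilon\le U$, we have $N\le1+c_1p\log y$, and so $2^N+1\le3y^{c_1p}$. Since $1\wedge(p/n)\log y\lesssim y^{-1/2}$, we have $w\lesssim y^{-c_1}$. Thus $\zeta=c_0w\le y^{-c_1}/3$ for small $c_0$.

A maximal $\zeta$-separated subset of $\Theta$ containing $0$ has at least $\zeta^{-p}\ge2^N+1$ points. Index $2^N$ of its nonzero points as $\theta_\sigma$, $\sigma\in\{0,1\}^N$. Define
$$\phi_j(\theta)=\Big(1-\zeta^{-1}\min_{\sigma:\sigma_j=1}\|\theta-\theta_\sigma\|\Big)_+,\qquad h(G,\theta)=G\cup\bigcup_jA_j(\phi_j(\theta)).$$
The array has total volume $\zeta$, so (4) holds with $M_1=M_2=1$. Also $h(G,0)=G$.

Take the fixed source with no active array, so that $G_P=\Omega_+$. Then $h(G_P,\theta_\sigma)$ is the target Bayes rule with bits $\sigma$. Apply Lemma 5 with independent fair bits.

### B.4 The misspecification term

Let $\epsilon=B\wedge\delta^\gamma>0$, $w=\epsilon^\kappa$ and $N=(3\lceil\sqrt d\,\epsilon^{-1/\gamma}\rceil)^d$. Again (14) follows from (12).

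Group the array into triples of consecutive cubes along the first axis. Each triple has diameter at most $\delta$. In each triple, make the first cube positive, the second negative, and the third of independent random sign. Let $F$ be the union of the first cubes.

Take the source of Section B.3, the map $h(G,\theta)=G\cup(F\cap O_\theta)$, and a unit vector $\theta^*$. Then (4) holds and $H=\Omega_+\cup F$. The sets $H$ and $G_Q$ differ only on third cubes. Every point of a third cube is within $\delta$ of both $H\cap G_Q$ and $H^c\cap G_Q^c$. So (3) holds, and Lemma 5 completes the proof. ∎

## C Proof of Theorem 3

### C.1 Upper bound

The estimator combines local votes from the two samples, in the spirit of Cai and Wei (2021).

Let $j_n=\lceil\gamma^{-1}\log_2n\rceil$. Let $r=2^{-j}$ with $0\le j\le j_n$, and let $\theta$ range over a minimal $2^{-j_n}/(5M_1)$-net of $\Theta$. For a cell $I$ of side $r$, let $W_I$ be the image under $\Psi_\theta$ of the concentric cube of side $r/2$. With $N_P=n_Pr^d$ and $N_Q=|D_1|r^d$, define
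$$Z_P=N_P^{-1/2}\sum_{\text{source}}Y_i1(X_i\in W_I),\qquad Z_Q=N_Q^{-1/2}\sum_{D_1}Y_i1(X_i\in I).$$
Form three rules, which label $I$ by the sign of $Z_Q$, of $Z_P$, and of $Z_P+Z_Q$. The last two label $I$ negative whenever $W_I\not\subset\Omega$. Choose among all these rules, over all $r$ and $\theta$, by ERM on $D_2$. By Lemma 3, the selection costs order $(\log n/n)^a$.

Fix the net point $\theta$ nearest to $\theta^*$. Then $\|\Psi_{\theta^*}^{-1}\Psi_\theta x-x\|\le r/5$ on $\Omega$, so $W_I\subset\Psi_{\theta^*}(I)$. By Lemma 1, the impure cells cost $\lesssim\delta^\gamma+r^\gamma$.

Let $I$ be pure, with Bayes label $\xi\in\{-1,1\}$. If $W_I\not\subset\Omega$, then $I\not\subset H$. In that case $\xi=-1$, and the last two rules are correct on $I$. Otherwise, by (6), the source Bayes label is $\xi$ throughout $W_I$. The sums below run over pure cells of this second kind.

Let $u_I$ be the $P_X$-average of $|f_P|$ on $W_I$, and let $m_I$ be the $Q_X$-average of $|f_Q|$ on $I$. We use $e^x\le1+x+x^2$ for $|x|\le1$, together with $P_X(W_I)\asymp Q_X(I)\asymp r^d$. This gives
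$$\mathbb Ee^{-\xi Z_P}\lesssim e^{-c\sqrt{N_P}u_I}\ \text{ if }N_P\ge1,\qquad\mathbb Ee^{-\xi Z_Q}\lesssim e^{-c\sqrt{N_Q}m_I}\ \text{ if }N_Q\ge1.$$
These quantities bound the error probabilities of the two single votes. By independence, their product bounds that of the joint vote.

The sets $W_I$ are disjoint. Jensen's inequality and Definition 1 therefore give
$$\sum_Ir^de^{-c\sqrt{N_P}u_I}\lesssim\int e^{-c\sqrt{N_P}|f_P|}\,dP_X\lesssim N_P^{-\alpha_P/2}.$$
The analogous bound holds for $Q$. An error on $I$ costs $\lesssim r^dm_I$. Moreover $m_I\le1$, and
$$m_Ie^{-c\sqrt{N_Q}m_I}\lesssim N_Q^{-1/2}e^{-c\sqrt{N_Q}m_I/2}.$$
For the target vote, we apply the same argument to the cells that are pure with $H=G_Q$. The three rules thus have expected excess risks of order at most
$$r^\gamma+N_Q^{-(1+\alpha_Q)/2},\qquad\delta^\gamma+r^\gamma+N_P^{-\alpha_P/2},\qquad\delta^\gamma+r^\gamma+N_Q^{-1/2}N_P^{-\alpha_P/2}.$$

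The first bound is trivial if $N_Q<1$, and the second is trivial if $N_P<1$. If $N_P\wedge N_Q<1$, the third expression is at least one of the first two. So the best of the three rules obeys all three bounds, for every $r$. Taking $r^\gamma\asymp B'$ and $r^\gamma\asymp S'\vee n^{-1}$ proves (i).

### C.2 Lower bound

Both marginals are uniform on $\Omega$. Let $V\subset\Omega$ be a box of volume at most $w$, tiled by half-open cubes of side $\rho$. Let $\chi(x)$ be the distance from $x$ to the union of their faces, truncated at $1$.

For exponents with $\gamma'\le1+1/\alpha'$ and an amplitude $m\le1$, set
$$f=\pm c_0m(\chi/\rho)^{1/\alpha'}\ \text{ on each tile},\qquad f=-c_0\chi^{1/\alpha'}\ \text{ off }V.$$
Redefine $f$ on the faces, which form a null set, so that $\{f\ge0\}$ is the union of the positive tiles. Then $\tau\ge\chi$.

The set $\{\chi\le t\}$ has volume at most $2dw(1\wedge t/\rho)$ inside $V$, and at most $2d(1\wedge t)$ outside. Hence
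$$\lambda(|f|\le t)\le2d\Big(\frac w{m^{\alpha'}}+1\Big)\Big(\frac t{c_0}\Big)^{\alpha'},\qquad\int_{\{\tau\le t\}}|f|\,d\lambda\le2d\big\{mw(t/\rho)^{\gamma'}+t^{\gamma'}\big\}.$$
So Definitions 1 and 2 hold whenever
$$w\le m^{\alpha'},\qquad mw\lesssim\rho^{\gamma'}.\tag{17}$$
The hypothesis of (ii) allows this construction for both $P$ and $Q$. The source amplitude will always be $u=w^{1/\alpha_P}$, for which (17) reduces to $w\lesssim\rho^s$.

**The nonparametric terms.** Let $\epsilon=B'\wedge(S'\vee\delta^\gamma)$. We may assume $\epsilon>n^{-a}$, since otherwise the logarithmic term dominates. Put
$$r=\epsilon^{1/\gamma},\qquad m=1\wedge(nr^d)^{-1/2},\qquad w=\epsilon/m.$$
From $\epsilon\le B'$ we get $\epsilon\le m^{1+\alpha_Q}$. Hence $w\le m^{\alpha_Q}$ and $w\le\epsilon^\kappa\le r^s$. Also $w\ge r^d$, because
$$nm^2w=n\epsilon^2/w\ge n\epsilon^{2-\kappa}>1\ge nm^2r^d.$$
Let $V$ be a cube of volume $w$, and let $\rho=w^{1/d}/(3\lceil\sqrt d\,w^{1/d}/r\rceil)\asymp r$. Then (17) holds for both distributions. Take $\theta^*=0$.

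Suppose first that $\epsilon\le S'$. Then $\epsilon\le m(n_Pr^d)^{-\alpha_P/2}$, which says that $n_Pu^2r^d\le1$. Give each tile an independent random sign, shared by $P$ and $Q$. By Lemma 5(b), changing one sign moves the law of the data by at most $2c_0$ in total variation.

Suppose instead that $\epsilon\le\delta^\gamma$. Triples of consecutive tiles then have diameter at most $r\le\delta$. In each triple, use the signs $(+,-,-)$ for $P$ and $(+,-,\text{random})$ for $Q$. Then (3) holds, and changing one random sign moves the law of the data by at most $c_0$.

In both cases, Lemma 5(a) gives a lower bound of order $mw=\epsilon$.

**The logarithmic term.** Let $\epsilon=(\log n/n)^a$, $w=\epsilon^\kappa$, $m=\epsilon^{1-\kappa}$, $q=\lceil1/w\rceil$ and $\rho=1/(2q)$. Take $V=[0,1)^{d-1}\times[0,\rho)$. Since $\rho\asymp w$ and $s\le\kappa\gamma\le1$, condition (17) holds for both distributions.

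Draw fair bits $z_1,\dots,z_q$, and set $z_i=0$ for all other $i$. For each $1\le k\le q$, the sums $z_i+z_{i+k}$ modulo $2$, for $1\le i\le q$, are independent fair bits, because the linear map defining them is invertible. By Hoeffding's inequality, fewer than $q/4$ of them equal $1$ with probability at most $e^{-q/8}$. For large $n$, we can therefore fix $z$ so that this happens for no $k$.

Make a source tile positive exactly when its index $i$ along the first axis has $z_i=1$. Let $Q_j$ have Bayes rule $G_P+j\rho e_1\subset V$, for $0\le j\le c_2q$. For a small constant $c_2\le1$, all these translations belong to the family.

The $Q_j$ share the same $|f_Q|$. Their Bayes rules are pairwise at distance $\gtrsim c_0\epsilon$ in the pseudometric $\int_{G\triangle G'}|f_Q|\,d\lambda$. The source distribution is the same for all $j$, so the Kullback–Leibler divergence between any two laws of the data is at most
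$$Cc_0^2nm^2w=Cc_0^2\log n.$$
The logarithm of the number of hypotheses is $\gtrsim\log n$. For small $c_0$, Fano's inequality gives a lower bound of order $\epsilon$. ∎

## D Auxiliary Results

Lemmas 1–4 are stated for $Q$ and hold equally for $P$. Lemma 1 extends an observation of Wang and Ning (2025). Lemmas 2–4 are standard consequences of the margin condition (Tsybakov, 2004; Massart and Nédélec, 2006). Lemma 5 is a form of Assouad's argument.

**Lemma 1.** Let $H$ satisfy (3). Call a cell *pure* if it lies in $G_Q\cap H$ or in $G_Q^c\cap H^c$. Then $\mathcal E_Q(H)\lesssim\delta^\gamma$, and the integral of $|f_Q|\,dQ_X$ over the impure cells of level $k$ is $\lesssim\delta^\gamma+2^{-k\gamma}$.

*Proof.* By (3), each point of $G_Q\triangle H$ is within $\delta$ of both $G_Q$ and $G_Q^c$. An impure cell either contains such a point or meets both $G_Q$ and $G_Q^c$. So $\tau_Q\le\delta+\sqrt d\,2^{-k}$ on it. Apply Definition 2. ∎

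**Lemma 2.** Let the sample size be $n'$.

(a) For $M$ functions with $|\phi|\le1$ and $\|\phi\|_1\le z$,
$$\{\mathbb E\max_\phi\nu(\phi)^2\}^{1/2}\lesssim\sqrt{z\log(2M)/n'}+\log(2M)/n'.$$

(b) There is a random variable $W$ with $\mathbb EW^2\lesssim2^{kd}/n'$ and the following property. Almost surely, $|\nu(\phi)|\le W\|\phi\|_1^{1/2}$ for every $\phi$ with $|\phi|\le1$ that is constant on cells of level $k$.

*Proof.* The variance of $Y\phi(X)$ is at most $\mu_+\|\phi\|_1$. By Bernstein's inequality and a union bound, with probability at least $1-2e^{-x}$, all $M$ functions satisfy
$$|\nu(\phi)|\lesssim(\|\phi\|_1y)^{1/2}+y,\qquad y=(x+\log M)/n'.\tag{18}$$
Integrating the tail gives (a).

For (b), put $W^2=\mu_+\sum_I\nu(1_I)^2/Q_X(I)$, where the sum is over cells of positive mass. Each summand has mean at most $1/n'$. The Cauchy–Schwarz inequality gives the claim. ∎

**Lemma 3.** ERM over $M$ fixed soft rules satisfies
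$$\mathbb E\,\mathcal E_Q(\hat\varphi)\le3\min_\varphi\mathcal E_Q(\varphi)+C\{\log(2M)/n'\}^a.$$

*Proof.* Let $\varphi_0$ attain the minimum, and put $\Sigma=\mathcal E_Q(\hat\varphi)+\mathcal E_Q(\varphi_0)$. Apply (18) to the differences $\varphi-\varphi_0$. On that event, (8) and Young's inequality give
$$\nu(\hat\varphi-\varphi_0)\le C(\Sigma^\kappa y)^{1/2}+Cy\le\Sigma/2+C'(y^a+y).$$
By (7), and since excess risks are at most $1$, we get $\mathcal E_Q(\hat\varphi)\le3\mathcal E_Q(\varphi_0)+C''y^a$. Integrate the tail. ∎

**Lemma 4.** The rule of Step 1, built from $n'$ observations, has expected excess risk $\lesssim n'^{-b_Q}$.

*Proof.* By Lemma 1 with $H=G_Q$, some member of $\mathcal H_j$ has excess risk $\lesssim2^{-j\gamma}$. Repeat the preceding proof with Lemma 2(b) in place of (18). The ERM over $\mathcal H_j$ then has excess risk $\lesssim2^{-j\gamma}+W^{2a}$. Since $a\le1$, its mean is $\lesssim2^{-j\gamma}+(2^{jd}/n')^a$.

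Take $2^j\asymp n'^{1/\{(2-\kappa)\gamma+d\}}$, which gives the order $n'^{-b_Q}$. By Lemma 3, the cost of selecting $j$ is of smaller order, because $b_Q<a$. ∎

**Lemma 5.** (a) Consider a prior on finitely many pairs $(P,Q)$ that share $Q_X$ and $|f_Q|$. Suppose that $f_Q$ has sign $2\sigma_j-1$ on disjoint sets $A_j$, where the $\sigma_j$ are fair bits. Suppose also that, for each $j$, the laws of the data given $\sigma_j=0$ and given $\sigma_j=1$ are within total variation $1/2$. Put $\Xi=\int_{\bigcup_jA_j}|f_Q|\,dQ_X$. Then, for every estimator, some pair has $\mathcal E_Q\ge\Xi/8$ with probability at least $1/8$.

(b) Reverse the sign of $f_Q$ on a set $A$ where $|f_Q|\le m$. The conditional law of $n'$ labels given their covariates then changes by at most $m\sqrt{n'Q_X(A)}$ in expected total variation. The same holds for $P$.

*Proof.* (a) The predicted label at any $x\in A_j$ is a test for $\sigma_j$, so it errs with probability at least $1/4$. The part of the excess risk incurred on $\bigcup_jA_j$ therefore lies in $[0,\Xi]$ and has mean at least $\Xi/4$. So it is at least $\Xi/8$ with probability at least $1/8$ under the prior, and hence under some pair.

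(b) If $i$ covariates fall in $A$, the two conditional laws have Hellinger affinity at least $(1-m^2)^{i/2}$. Their total variation distance is then at most $\{1-(1-m^2)^i\}^{1/2}\le m\sqrt i$. Apply Jensen's inequality. ∎
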